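\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\size}{\mathrm{size}}
\newcommand{\DT}{\mathcal{DT}}

\title{From Certificates to the Query Complexity of Properly Learning Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}

\maketitle

\begin{abstract}
We determine how many membership and equivalence queries are needed to learn decision trees when the hypotheses must also be decision trees. For targets with $n$ leaves over $n$ variables and hypotheses with $n^\beta$ leaves, the answer is $\exp(n^{\Theta(1/\beta)})$, for every $\beta$ between $1$ and a constant times $\log n/\log\log n$. In particular, decision trees do not have polynomial certificates, and hypotheses of any fixed polynomial size force exponentially many queries. If the learner pays for both queries and hypothesis size, the optimal cost is $n^{\Theta(\log n/\log\log n)}$. All bounds are unconditional.
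\end{abstract}

\section{Introduction}
If a Boolean function has no small decision tree, one might expect a few of its values to show this. A parity, for example, is exposed by its values on one small subcube. The task should become easier still when the function needs a tree polynomially larger than the size we wish to exclude. Our goal is to find out how many values are needed, and how this number falls as the gap between the two sizes grows.

{\bf Motivation.} Goschin \cite{gos12} views a concept class as a Boolean function on truth tables and compares its certificate complexity with the cost of learning it. He proposes to study the non-membership certificate complexity $C^0$ of the natural classes that earlier work leaves untreated. This measure matters because of a theorem of Heged\H{u}s \cite{heg95} and of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins \cite{hel96}. A class is learnable with polynomially many membership queries and proper equivalence queries of polynomial size if and only if it has \emph{polynomial certificates}.

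Decision trees are a basic case. Bshouty \cite{bsh95} learns them in polynomial time with membership and equivalence queries, but his hypotheses are depth-three formulas. Whether a query learner can efficiently produce trees has been asked repeatedly (\cite{bsh95}, \cite{gui99}; see \cite{koc23} for the history).

{\bf Related Work.} Trees of size $s$ can be learned with tree hypotheses at cost $n^{O(\log s)}$, from random examples by the algorithm of Ehrenfeucht and Haussler \cite{ehr89} and from equivalence queries by that of Simon \cite{sim95}. The hypotheses may be as large as this bound.

For PAC learning with membership queries, Koch, Strassle and Tan proved that it is NP-hard to return a tree of the optimal size \cite{koc23}, or within any constant factor of it \cite{koc24}. They conjecture that time $n^{o(\log s)}$ is impossible whatever the size of the tree returned \cite{koc23}. These hardness results concern computation and do not bound the number of queries. We know of no earlier superpolynomial query lower bound for learners that have both kinds of queries and may use trees of arbitrary polynomial size.

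For other classes, polynomial certificates are known for monotone, unate and Horn formulas \cite{ari06}. Hellerstein and Raghavan \cite{hel05} gave query lower bounds for DNF when hypotheses are only slightly larger than the target. Hellerstein, Kletenik, Sellie and Servedio \cite{hel12} found a trade-off between the number and the size of hypotheses for DNF with equivalence queries alone.

{\bf Contributions.} The first result (Section \ref{S_Lower}) is a total function that needs more than $n^\beta$ leaves, although any $\exp(n^{\Omega(1/\beta)})$ of its values can be fitted by a tree with $n$ leaves. The second (Section \ref{S_Upper}) is a converse: $\exp(n^{O(1/\beta)})$ values always suffice to expose a function that needs more than $n^\beta$ leaves.

Section \ref{S_Learning} derives the consequences for learning. Theorem \ref{T_Tradeoff} gives the trade-off $\exp(n^{\Theta(1/\beta)})$. Theorem \ref{T_Cost} shows that the larger of the number of queries and the hypothesis size is $n^{\Theta(\log n/\log\log n)}$ for the best learner. So in the exact model the classical running time $n^{O(\log n)}$ is optimal up to a factor $\log\log n$ in the exponent, with no complexity assumption. That factor can in fact be saved if computation is free.

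\section{Setting and Notation}

Let $X=\{0,1\}^n$ and $[m]=\{1,\dots,m\}$, and let $\log$ be the base $2$ logarithm. A \emph{cube} is a partial assignment, identified with the set of its extensions. Two cubes meet unless they fix some variable to opposite values.

A decision tree reads no variable twice on a path, and we identify each node with the cube of inputs reaching it. We write $|v|$ for the number of leaves in the subtree at $v$. The size of a tree is its number of leaves, $\size(f)$ is the least size of a tree computing $f$, and $\DT_s=\{f:X\to\{0,1\}\mid \size(f)\le s\}$.

{\bf Certifying Non-Membership.} We use the measure $C^0$ of \cite{gos12}, with an extra parameter $H\ge s$ for the allowed gap.

\begin{definition}
For $f\notin\DT_s$, a certificate is a set $Z\subseteq X$ such that no member of $\DT_s$ agrees with $f$ on all of $Z$. Let $C^0_s(f)$ be the least size of a certificate, and let
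\[
C^0(n,s,H)=\max\{C^0_s(f)\mid \size(f)>H\},
\]
where an empty maximum is $0$.
\end{definition}

Thus $C^0(n,s,s)=C^0(\DT_s)$. Having polynomial certificates means that $C^0(n,s,p(n,s))\le p'(n,s)$ for some polynomials $p$ and $p'$.

{\bf Learning with Queries.} We use Angluin's protocol \cite{ang88}. The learner knows $n$ and $s$, and the target is an unknown member of $\DT_s$. A membership query returns the value of the target at a chosen point. An equivalence query presents a decision tree. It is accepted if the tree computes the target, and otherwise an adversary returns a point where they differ. Learning ends when a tree is accepted.

\begin{definition}
$Q(n,s,H)$ is the least worst case number of queries of a deterministic learner for $\DT_s$ whose hypotheses are trees of size at most $H$.
\end{definition}

\subsection{Connecting Learning and Certification}
The following is the theorem of \cite{heg95} and \cite{hel96} in our notation. We include its short proof.

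\begin{lemma}\label{L_Connection}
$C^0(n,s,H)\le Q(n,s,H)\le (C^0(n,s,H)+1)(2s\log(n+2)+1)$.
\end{lemma}

\begin{proof}
If $\size(f)>H$, an adversary can answer all queries according to $f$, since no hypothesis computes $f$. As long as fewer than $C^0_s(f)$ queries have been made, some target is consistent with the answers. This proves the first inequality.

For the second, let $f$ be the pointwise majority of the targets still consistent with the answers. If $\size(f)\le H$, present a tree for $f$. Otherwise query a smallest certificate for $f$. Unless the tree is accepted, we find a point where the target differs from $f$, which removes at least half of the consistent targets. Listing the nodes of a tree in preorder shows that $|\DT_s|\le(n+2)^{2s}$, and the bound follows.\qed
\end{proof}

\subsection{Simple Examples}

{\bf Parity.} A parity of more than $\log s$ variables has a certificate of size at most $2s$. Let $\lfloor\log s\rfloor+1$ of its variables range freely and fix all others.

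{\bf A promise problem.} Take $b$ strings of even length $w$, each promised to be all zeros or at least half ones, and ask for the parity of the number of nonzero strings. Probing up to $k$ random positions in each string, until a $1$ is found, gives a tree of size at most $(k+1)^b$ with error at most $b2^{-k}$ on each input. So such a tree fits any set of fewer than $2^k/b$ inputs.

A tree that is always right needs $(w/2+1)^b$ leaves. Indeed, for any $i_1,\dots,i_b\in\{0,\dots,w/2\}$, answer the first $i_j$ queries to string $j$ with $0$ and the others with $1$. The tree must see a $1$ in every string, so the leaf determines $i_1,\dots,i_b$.

This is the kind of gap we want. It says nothing about learning, however, because queries can leave the promise. The main difficulty is to obtain the gap for a total function.

\section{Certifying Non-Membership is Hard}\label{S_Lower}

In this section we will prove the following theorem.

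\begin{theorem}\label{T_Lower}
There is a constant $c_0\ge1$ with the following property. Let $b=2^h$ and $k=2^r$, where $h,r$ are positive integers and $k\ge16rb^2$. Then there is a total Boolean function $f$ on at most $k^{c_0b}$ variables such that
\begin{enumerate}
\item $\size(f)\ge k^{b^2}$;
\item some distribution on trees $T$ of size at most $k^{c_0b}$ satisfies $\Pr[T(x)\ne f(x)]\le 2b\,2^{-k}$ for every input $x$.
\end{enumerate}
\end{theorem}

\subsection{A Lower Bound Technique}

Randomness is known to help greatly for total search problems \cite{lov95}. We will transfer such a gap to a total function by attaching to each solution a pointer that names a conjunction to be checked. This is in the spirit of pointer functions \cite{goo15} and cheat sheets \cite{aar16}. Our pointers are written in unary, so that reading one is expensive in size.

A \emph{search problem} on $Y=\{0,1\}^N$ is an indexed family $\Psi$ of subsets of $Y$ whose union is $Y$. A \emph{solver} of size $s_0$ and error $\varepsilon$ is a distribution on trees of size at most $s_0$. Each leaf is labeled either `fail' or with a member of $\Psi$ containing that leaf, and each input reaches `fail' with probability at most $\varepsilon$.

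\begin{definition}
A family $\mathcal A$ of cubes is an $(R,b)$-escape family for $\Psi$ if every tree over $Y$ with fewer than $R^b$ leaves has a leaf $\rho$ with the following property. For any choice of at most $b$ members of $\Psi$, some $\alpha\in\mathcal A$ meets $\rho$ and is disjoint from all the chosen members.
\end{definition}

\begin{lemma}\label{L_Lift}
Let $R\ge2$ and $b\ge1$ be integers. Suppose $\Psi$ has a solver of size $s_0$ and error $\varepsilon$, and an $(R,b)$-escape family $\mathcal A$. Then there is a total function $f$ on $n=N+(bR+1)|\mathcal A||\Psi|$ variables with $\size(f)\ge R^b$ that is computed, with error at most $\varepsilon$ on each input, by a distribution on trees of size at most $3s_0n^2$.
\end{lemma}

\begin{proof}
Let $\alpha_1,\dots,\alpha_m$ list each member of $\mathcal A$ exactly $bR+1$ times. The input consists of $y\in Y$ and a \emph{pointer} $u_\psi\in\{0,1\}^m$ for each $\psi\in\Psi$. With $e_i$ the $i$-th unit vector, define
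\[
F_i=[\,y\in\alpha_i\,]\ \wedge\bigwedge_{\psi:\ \psi\cap\alpha_i\ne\emptyset}[\,u_\psi=e_i\,],
\qquad f=\bigvee_{i\in[m]}F_i .
\]
Each $F_i$ is a conjunction of literals, and
\begin{equation}\label{E_Pointer}
\text{if } y\in\psi \text{ and } F_i \text{ holds, then } u_\psi=e_i .
\end{equation}

To compute $f$, run the solver and output $0$ if it fails. If it returns $\psi$, read $u_\psi$ up to its first $1$. If there is none, output $0$. If it is in position $i$, evaluate and output $F_i$. By (\ref{E_Pointer}) this is correct whenever the solver succeeds. The size is at most $s_0(m(n+1)+1)\le3s_0n^2$.

Now suppose a tree $T$ with fewer than $R^b$ leaves computes $f$. We remove its pointer queries from the top down. Along each path we keep a number $\sigma$, initially the size of $T$. At a pointer query whose $1$-child has at most $\sigma/R$ leaves, keep only that child and reset $\sigma$ to its number of leaves. At any other pointer query keep only the $0$-child. After contracting the pointer queries we have a tree over $Y$ with fewer than $R^b$ leaves. Let $\rho$ be the leaf provided by the escape property, and let $v$ be the corresponding leaf of $T$.

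The path to $v$ answers at most $b-1$ pointer queries with $1$, since each such answer divides $\sigma$ by at least $R$. While $\sigma$ is unchanged, the pointer queries answered with $0$ discard disjoint subtrees of more than $\sigma/R$ leaves each, so there are fewer than $R$ of them. Hence the path answers fewer than $bR$ pointer queries with $0$.

Choose $\alpha\in\mathcal A$ that meets $\rho$ and is disjoint from every $\psi$ whose pointer received an answer $1$. Among the $bR+1$ indices $i$ with $\alpha_i=\alpha$, choose one such that no pointer received an answer $0$ in position $i$. The path contradicts no literal of $F_i$, so $v$ contains an input with $f=1$.

On the other hand, take any $y\in\rho$ and set all unread pointer bits to $1$. Every pointer then has at least two ones. Since $y$ lies in some $\psi$, (\ref{E_Pointer}) gives $f=0$. So $f$ is not constant on $v$, a contradiction.\qed
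\end{proof}

\subsection{A Search Problem that is Easy with Randomness}

Fix $b=2^h$ and $k=2^r$ as in Theorem \ref{T_Lower}. Put $R=k^b$ and $\lambda=rb^2$, so that $R^b=2^\lambda$ and $k\ge16\lambda$. For $a=0,\dots,h$ put
\[
r_a=2^ar,\qquad w_a=2^{r_a},\qquad V_a=\mathbb F_2^{5r_a}.
\]
Then $w_0=k$, $w_{a+1}=w_a^2$, $w_h=R$ and $\prod_a w_a<R^2$.

The variables are grouped into \emph{blocks}. Each block $B$ has a \emph{level} $j\in[b]$ and a \emph{scale} $a\in\{0,\dots,h\}$. It owns a \emph{table} $\tau_B:V_a\to\{0,1\}$ of $w_a^5$ bits and a \emph{shift} $g_B\in V_a$ of $5r_a$ bits.

The blocks are the internal nodes of a rooted tree, which we call the \emph{diagram}. We call its edges \emph{arcs} and its leaves \emph{exits}. The root has level $1$ and scale $h$. A block $B$ of level $j$ and scale $a$ has the following outgoing arcs, each with a condition.
\begin{itemize}
\item One \emph{forward arc}, with the condition that $\tau_B$ contains a $1$. It leads to a new block of level $j+1$ and scale $a$, or to a new exit if $j=b$.
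\item For each $(g,i)\in V_a^2$ a \emph{down arc}, with the condition that $g_B=g$ and $\tau_B(i)=\tau_B(i+g)=0$. It leads to a new block of level $j$ and scale $a-1$, or to a new exit if $a=0$.
\end{itemize}
To each exit we associate the set of inputs satisfying all conditions on the path to it, and we let $\Psi$ be the family of these sets. Every input satisfies the condition of some arc out of every block, so $\Psi$ is a search problem.

A path of the diagram has at most $b+h<2b$ arcs and at most one down arc for each scale. Thus there are at most $2^{2b}\prod_aw_a^{10}\le R^{21}$ nodes. It follows that $|\Psi|\le R^{21}$ and that the number of variables is $N\le R^{27}$.

\begin{lemma}\label{L_Solver}
$\Psi$ has a solver of size $R^{14}$ and error $2b\,2^{-k}$.
\end{lemma}

\begin{proof}
Start at the root. At a block $B$ of scale $a$, choose $i_1,\dots,i_k\in V_a$ independently and uniformly. Read $\tau_B(i_1),\dots,\tau_B(i_k)$ in order, and take the forward arc as soon as a $1$ appears. If none does, read $g=g_B$ and then $\tau_B(i_1+g),\dots,\tau_B(i_k+g)$ in order. As soon as some $\tau_B(i_\nu+g)$ is $0$, take the down arc $(g,i_\nu)$. If none is, fail. Variables that are already known are not read again.

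Fix the random choices for all blocks. A leaf is determined by one of $2k+1$ outcomes in each visited block, together with at most one shift for each scale. So the size is at most $(2k+1)^{2b}\prod_aw_a^5\le R^{14}$.

Now fix the input. Failure at $B$ requires all $k$ positions to lie in
\[
I=\{i\mid\tau_B(i)=0,\ \tau_B(i+g_B)=1\}.
\]
The sets $I$ and $I+g_B$ are disjoint, so $|I|\le|V_a|/2$. Each of the fewer than $2b$ visited blocks therefore fails with conditional probability at most $2^{-k}$.\qed
\end{proof}

\subsection{Escaping from Small Trees}

Define a random cube $\alpha$ by the following independent choices.
\begin{itemize}
\item Each block is \emph{blank} with probability $1/k$. The whole table of a blank block is fixed to $0$.
\item Each table entry of scale $a$ is \emph{marked} with probability $1/(kw_a)$. In a block that is not blank, marked entries are fixed to $1$ and the others are free.
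\item Each shift bit is fixed to $0$ with probability $1/k$, fixed to $1$ with probability $1/k$, and otherwise free.
\end{itemize}

Marks must be rare, so that $\alpha$ is likely to be compatible with a long run of zeros. But this makes it costly to avoid a solution by means of a mark. The scales resolve the conflict: a mark of scale $a+1$ will be needed only after the tree has paid a factor $w_a$ in size. The proof walks towards small subtrees, as in the Prover--Delayer games of \cite{pud00} and \cite{bey10}.

\begin{lemma}\label{L_Escape}
Every tree $T$ over $Y$ with fewer than $2^\lambda$ leaves has a leaf $\rho$ with the following property. For any choice of at most $b$ members of $\Psi$, with probability at least $R^{-4}/2$ the cube $\alpha$ meets $\rho$ and is disjoint from all the chosen members.
\end{lemma}

\begin{proof}
{\it The walk.} We walk down $T$. Initially all blocks are \emph{open}. When we \emph{close} a block, we commit to values for all its variables, in a way described below. We keep a number $\sigma$, initially the size of $T$, and after each \emph{paid} step we reset it to the number of leaves under the current node. A query to a block $B$ of scale $a$ is answered as follows.
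\begin{enumerate}
\item If $B$ is closed, give the committed value.
\item If $B$ is open and the query is to a shift bit, move to a child with at most half of the current leaves. This step is paid. If $r_a$ shift bits of $B$ have now been read, close $B$.
\item If $B$ is open and the query is to a table entry, look at the $1$-child. If it has at most $\sigma/w_a$ leaves, move there in a paid step and close $B$. Otherwise move to the $0$-child.
\end{enumerate}

Write $a(B)$ for the scale of $B$. A paid step lowers $\log\sigma$ by at least $1$ under rule 2 and by at least $r_a$ under rule 3. Since $1\le\sigma<2^\lambda$, at all times
\begin{equation}\label{E_Budget}
\sum_{B\text{ closed}}r_{a(B)}+\#\{\text{shift bits read in blocks that are still open}\}<\lambda .
\end{equation}

There are fewer than $\lambda$ paid steps, so they divide the walk into at most $\lambda$ stretches. Within a stretch, the zeros given by rule 3 discard disjoint subtrees of a tree with $\sigma$ leaves, and a zero of scale $a$ discards more than $\sigma/w_a$ leaves. Let $Z_B$ be the set of positions of $\tau_B$ answered with $0$ by rule 3. Then at all times
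\begin{equation}\label{E_Zeros}
\sum_B |Z_B|/w_{a(B)}<\lambda .
\end{equation}

When we close a block $B$ of scale $a$, we commit its table to be $0$ on $Z_B$ and $1$ elsewhere. In particular, no later query to this table is answered with $0$. By (\ref{E_Zeros}) we have $|Z_B|<\lambda w_a\le w_a^2$, so the sumset $Z_B+Z_B$ has fewer than $w_a^4$ elements. At most $r_a$ shift bits of $B$ have been read, so at least $w_a^4$ shifts agree with the answers. We commit to one outside $Z_B+Z_B$. \emph{The committed values then violate the condition of every down arc out of $B$.}

Let $\rho$ be the leaf reached. From now on, `open' and `closed' refer to the end of the walk.

\smallskip
{\it Meeting $\rho$.} Call the following events \emph{bad}: a closed block is blank; a table entry answered with $0$ is marked; a shift bit that was read is fixed to the opposite of its answer. All table answers in open blocks are $0$, so $\alpha$ meets $\rho$ if no bad event occurs.

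By (\ref{E_Budget}), fewer than $\lambda$ blocks are closed and fewer than $5\lambda$ shift bits were read. Together with (\ref{E_Zeros}), this shows that the probabilities of the bad events sum to less than $7\lambda/k<1/2$.

\smallskip
{\it Selecting arcs.} By (\ref{E_Budget}), some level $\theta\in[b]$ satisfies
\begin{equation}\label{E_Level}
\sum_{B\text{ closed, of level }\theta}r_{a(B)}<\lambda/b=r_h .
\end{equation}
In particular, no closed block of level $\theta$ has scale $h$. Fix at most $b$ exits. We select one arc on the path to each of them.
\begin{itemize}
\item[(a)] If the last arc is a down arc, select it. It leaves a block of scale $0$.
\end{itemize}
Otherwise the path has a forward arc at every level. Let $B$ be the block of level $\theta$ that it leaves by a forward arc.
\begin{itemize}
\item[(b)] If $B$ is open, select this forward arc.
\item[(c)] If $B$ is closed, then $a(B)<h$. Select the unique down arc on the path from the root to $B$ that leaves a block of scale $a(B)+1$. This arc depends only on $B$.
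\end{itemize}

\smallskip
{\it Violating the selected arcs.} Give each block a \emph{reference shift}. For a closed block it is the committed shift. For an open block, choose a shift that agrees with the answers and differs from $g$ for every selected down arc $(g,i)$ out of that block. This is possible because $w_a^4>b$. For each selected arc, leaving a block $B'$, we impose one requirement on the random choices.
\begin{itemize}
\item For a forward arc, $B'$ is open, and we require it to be blank.
\item For a down arc $(g,i)$ where $g$ is not the reference shift of $B'$, pick a bit where the two differ and require it to be fixed to its reference value.
\item For any other down arc $(g,i)$, the block $B'$ is closed and $g$ is its committed shift. So one of $\tau_{B'}(i)$ and $\tau_{B'}(i+g)$ is committed to $1$, and we require that entry to be marked.
\end{itemize}
If the requirements hold and no bad event occurs, every point of $\alpha$ violates the condition of every selected arc. Then $\alpha$ is disjoint from all the chosen members of $\Psi$.

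There are at most $b$ distinct requirements, and they concern distinct random choices. Each has probability $1/k$, except that a mark has an extra factor. This factor is $1/w_0=1/k$ for an arc selected in (a). For an arc selected in (c) it is $w_{a(B)}^{-2}$, and it occurs at most once for each closed block $B$ of level $\theta$. By (\ref{E_Level}), all requirements hold with probability at least
\[
k^{-b}\cdot k^{-b}\cdot2^{-2r_h}=R^{-4}.
\]
Each bad event is either independent of the requirements or excluded by them. So, conditioned on the requirements, no bad event occurs with probability at least $1/2$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{T_Lower}]
There are at most $3^N(|\Psi|+1)^b$ pairs consisting of a cube $\rho$ and a choice of at most $b$ members of $\Psi$. Consider the pairs for which the event in Lemma \ref{L_Escape} has probability at least $R^{-4}/2$. Draw
\[
\big\lceil2R^4\big(2N+b\ln(|\Psi|+1)\big)\big\rceil=R^{O(1)}
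\]
independent copies of $\alpha$. By the union bound, with positive probability the event of each such pair holds for some copy. By Lemma \ref{L_Escape}, the copies then form an $(R,b)$-escape family. Now apply Lemma \ref{L_Lift} with the solver of Lemma \ref{L_Solver}. The number of variables and the size of the random trees are $R^{O(1)}=k^{O(b)}$, with absolute constants, and $R^b=k^{b^2}$.\qed
\end{proof}

\section{Certifying Non-Membership with a Gap}\label{S_Upper}

In this section we will prove a converse to Theorem \ref{T_Lower}.

\begin{theorem}\label{T_Upper}
Let $s\ge2$, let $G\ge2$ be real, and put
\[
\ell=\lceil4G^2\ln s\rceil,\qquad d=\Big\lfloor\frac{\log s}{\log G}\Big\rfloor,\qquad q=(2sn+1)\,s\,\ell!\,(n+1)^{d+1}.
\]
Suppose that on every set of at most $q$ points, $f:X\to\{0,1\}$ agrees with some tree of size at most $s$. Then $\size(f)\le H$, where
\[
H=s^{\,1+2\log(s(n+1))/\log G}.
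\]
Equivalently, $C^0(n,s,H)\le q$.
\end{theorem}

Fix such an $f$ for the rest of the section. A cube has \emph{color} $c$ if $f$ is identically $c$ on it, and it is \emph{monochromatic} if it has a color.

\subsection{A Small Cover by Cubes}

The first step uses the minimal points of Bshouty's monotone theory \cite{bsh95}, much as they are used in certificates for monotone formulas \cite{ari06}.

\begin{lemma}\label{L_Cover}
$X$ is the union of at most $s(n+1)$ monochromatic cubes.
\end{lemma}

\begin{proof}
Note that $q\ge2ns(s+1)\ge(n+1)(s+1)$. For $x\in X$, write $z\le_x z'$ if $z'$ differs from $x$ wherever $z$ does. Let $M(x)$ be the set of $\le_x$-minimal points among those $z$ with $f(z)\ne f(x)$.

We claim that $|M(x)|\le s$. Otherwise, take $s+1$ points of $M(x)$ and a tree of size at most $s$ that agrees with $f$ on them and on their Hamming neighbors. If such a point $z$ differs from $x$ in some coordinate, flipping that coordinate changes $f(z)$, so the leaf of $z$ fixes it. Hence $z\le_x z'$ for all $z'$ in that leaf. Two of the points share a leaf, which contradicts minimality.

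If a tree agrees with $f$ on $\{x\}\cup M(x)$, then the leaf of $x$ is monochromatic. Indeed, a cube containing $x$ and a point of the opposite value also contains a point of $M(x)$, and the tree would err on it. Consequently any $2ns$ points can be covered by $s$ monochromatic cubes.

Let $U\subseteq X$ be nonempty, and draw $2ns$ independent uniform points from it. There are at most $3^{ns}$ unions of $s$ cubes, and $3^{ns}2^{-2ns}<1$. So for some draw, every such union containing all the drawn points covers at least half of $U$. Thus $s$ monochromatic cubes cover at least half of $U$. Starting from $U=X$ and repeating on the uncovered points at most $n+1$ times proves the lemma.\qed
\end{proof}

\subsection{Shrinking the Cover}

Fix a cover $\mathcal K$ as in Lemma \ref{L_Cover}. For a cube $\rho$, let $m_c(\rho)$ be the number of members of $\mathcal K$ of color $c$ that meet $\rho$. If $m_0(\rho)m_1(\rho)=0$, then $\rho$ is monochromatic. As in the conversion of a DNF and a CNF into a tree \cite{ehr89}, we will drive this product to zero. To do so we take a tree that fits $f$ on a carefully chosen set and omit some of its queries.

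\begin{lemma}\label{L_Round}
For every cube $\rho_0$ with $m_0(\rho_0)m_1(\rho_0)>0$, there is a tree of size at most $s$ that partitions $\rho_0$ into cubes $\rho$ with
\[
m_0(\rho)m_1(\rho)\le m_0(\rho_0)m_1(\rho_0)/G .
\]
\end{lemma}

\begin{proof}
Restrict $f$, and the list of members of $\mathcal K$ that meet $\rho_0$, to $\rho_0$. This preserves the hypothesis on $f$ and can only lower the number of variables and of cubes. So we may assume $\rho_0=X$. Give each member of color $c$ the weight $1/(2m_c(X))$. These weights form a probability distribution $\mu$ on $\mathcal K$.

Consider an edge from $v$ to its child $v'$ in a tree of size at most $s$. It \emph{kills} the members of $\mathcal K$ that meet $v$ but not $v'$, and its \emph{mass} is their total weight. Edges on one path kill disjoint sets. The edge is \emph{small} if $|v'|<|v|/G$, and \emph{shrinking} if $|v'|\le(1-1/G)|v|$. Small edges are shrinking, and if neither edge out of a node is small, then both are shrinking. A path has at most $d$ small edges and at most $G\ln s$ shrinking edges.

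\smallskip
{\it Sampling cubes.} A sequence $K_1,\dots,K_\ell$ of members of $\mathcal K$ \emph{hits} an edge if the edge kills some $K_i$. The sequence is \emph{good} for a tree if, on every path from the root to a leaf, the shrinking edges that are not hit have total mass at most $1/(2G)$.

Draw the $K_i$ independently from $\mu$. A fixed set of edges on one path, of total mass above $1/(2G)$, is missed entirely with probability at most $e^{-\ell/(2G)}\le s^{-2G}$. Take a union bound over the paths and the subsets of their shrinking edges. The sequence fails to be good for a given tree with probability at most
\[
s\cdot2^{G\ln s}\cdot s^{-2G}\le s^{1-G}\le1/2 .
\]
Ignoring leaf labels, there are at most $(n+1)^{2s}\le2^{2sn}$ trees of size at most $s$. So we can fix $2sn+1$ sequences such that each of these trees has a good one among them.

\smallskip
{\it The test set.} The \emph{overlay} of an ordered list of cubes is the point in which each variable takes its value from the first cube that fixes it, or is $0$ if none does. Let $Z$ consist of all points obtained by taking one of our sequences, overlaying it in any order, and flipping at most $d$ coordinates. Let $Z^+$ consist of all points obtained from some $z\in Z$ by overwriting it with the values fixed by some $K\in\mathcal K$. Then
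\[
|Z^+|\le(2sn+1)\,\ell!\,(n+1)^d\cdot s(n+1)=q ,
\]
so a tree $T$ of size at most $s$ agrees with $f$ on $Z^+$.

\emph{Every leaf of $T$ containing a point $z\in Z$ is monochromatic.} Indeed, if $K\in\mathcal K$ meets the leaf, then $z$ overwritten by $K$ lies in both $K$ and the leaf. So the color of $K$ is the label of the leaf, and such cubes $K$ cover the leaf.

\smallskip
{\it Predicted edges.} Let $K_1,\dots,K_\ell$ be one of our sequences that is good for $T$. For a node $v$, order the sequence as follows. First come the cubes that meet $v$. The others follow by decreasing depth of the edge that kills them on the path to $v$. Ties are broken by index. Let $z(v)$ be the overlay in this order.

Suppose $v$ reads $x_j$, and consider its edge $x_j=\gamma$. Call this edge \emph{predicted} if the other edge out of $v$ is hit, or if neither edge is hit and $z(v)_j=\gamma$. We claim that $z(w)_j=\gamma$ for every leaf $w$ below a predicted edge $x_j=\gamma$.

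In the first case, some $K_i$ meets $v$ and fixes $x_j=\gamma$. It meets the $\gamma$-child of $v$, and hence so does every cube before it in the order at $w$. None of these fixes $x_j=1-\gamma$, so $z(w)_j=\gamma$. In the second case, no $K_i$ meeting $v$ fixes $x_j$. The remaining cubes have the same relative order at $w$ as at $v$, so $z(w)_j=z(v)_j=\gamma$. This proves the claim.

\smallskip
{\it Pruning.} Call an edge \emph{skippable} if it is shrinking, is not hit, and is small or predicted. Process $T$ from the top down, with all these terms referring to the original $T$. At a node with a skippable edge, keep one such edge, discard the other subtree, and omit the query. At any other node keep the query and both edges. This gives a tree $T'$ of size at most $s$.

Every kept edge is small or predicted. We need only check this at a node with no skippable edge. If one edge there is small, it must be hit, and then the other edge is predicted. If neither is small, both are shrinking. Were at most one of them hit, some edge would be predicted and not hit, and thus skippable. So both are hit, and both are predicted.

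Let $\rho$ be a leaf of $T'$ and $w$ the corresponding leaf of $T$. By the claim, $z(w)$ can disagree with the path to $w$ only at small edges. Flipping at most $d$ coordinates therefore gives a point of $Z$ in $w$. So $w$ is monochromatic, say of color $1-c$.

A member of $\mathcal K$ of color $c$ does not meet $w$, so it is killed by an edge on the path to $w$. If it meets $\rho$, the query of this edge must have been omitted. Such edges are shrinking and not hit, so their total mass is at most $1/(2G)$. Hence $m_c(\rho)\le m_c(X)/G$. Since also $m_{1-c}(\rho)\le m_{1-c}(X)$, the tree $T'$ is as required.\qed
\end{proof}

\begin{proof}[of Theorem \ref{T_Upper}]
Start with a single leaf $X$, for which $m_0m_1\le(s(n+1))^2$. In each round, apply Lemma \ref{L_Round} at every leaf where the product is positive. A round multiplies the number of leaves by at most $s$ and divides the product by at least $G$. After $\lfloor2\log(s(n+1))/\log G\rfloor+1$ rounds the product is below $1$ everywhere, so all leaves are monochromatic.\qed
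\end{proof}

\section{Connection with Proper Query Learning}\label{S_Learning}

In this section we will combine the two bounds. For simplicity the targets have size $s=n$.

\subsection{Queries versus Hypothesis Size}

\begin{theorem}\label{T_Tradeoff}
There is a constant $\delta>0$ such that for all sufficiently large $n$ and all real $\beta$ with $1\le\beta\le\delta\log n/\log\log n$,
\[
2^{\,n^{\delta/\beta}}\ \le\ C^0(n,n,n^\beta)\ \le\ Q(n,n,n^\beta)\ \le\ 2^{\,n^{18/\beta}} .
\]
Moreover, a randomized learner with hypotheses of size at most $n^\beta$ needs at least $\frac12\,2^{\,n^{\delta/\beta}}$ queries to succeed with probability $1/2$ on every target.
\end{theorem}

\begin{proof}
Let $\delta=1/(16c_0^2)$, with $c_0$ from Theorem \ref{T_Lower}. Let $b$ be the power of two with $2c_0\beta<b\le4c_0\beta$, and put $r=\lfloor\log n/(c_0b)\rfloor$ and $k=2^r$. Since $\log n/(c_0b)\ge4\log\log n$, for large $n$ we have
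\[
r\ge\frac{\log n}{2c_0b}\qquad\text{and}\qquad k\ge\tfrac12(\log n)^4\ge16(\log n)^2\ge16rb^2 .
\]
So Theorem \ref{T_Lower} applies, and
\[
k^{c_0b}\le n,\qquad k^{b^2}\ge n^{b/(2c_0)}>n^\beta,\qquad k/2\ge\sqrt k\ge n^{\delta/\beta}.
\]
After adding dummy variables we obtain $f:X\to\{0,1\}$ with $\size(f)>n^\beta$, and a random tree $T$ of size at most $n$ that errs at each point with probability at most
\[
\varepsilon=2b\,2^{-k}\le2^{-k/2}\le2^{-n^{\delta/\beta}} .
\]
By the union bound, no set of fewer than $1/\varepsilon$ points is a certificate for $f$. This gives the first inequality, and Lemma \ref{L_Connection} gives the second.

For randomized learners, take $T$ as the target. For each allowed hypothesis, fix a point where it differs from $f$. The oracle returns this point if $T$ agrees with $f$ there, and gives any legal answer otherwise. Fix the learner's coins and consider the run in which all answers come from $f$ in this way. No hypothesis is accepted in that run, and its first $p$ queries involve at most $p$ points. The real run coincides with it for $p$ queries except with probability $p\varepsilon$. So success with probability $1/2$ requires $p\ge1/(2\varepsilon)$.

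It remains to prove the last inequality. For $\beta<4$ it follows from $Q\le2^n+1$. For $\beta\ge4$, apply Theorem \ref{T_Upper} with $s=n$ and $G=n^{6/\beta}\ge(\log n)^6$. For large $n$ we get $H\le n^{1+0.7\beta}\le n^\beta$ and
\[
\log q=O(\ell\log\ell+\log^2n)=O(G^{13/6}\log G)=o(G^3).
\]
Lemma \ref{L_Connection} now gives $\log Q(n,n,n^\beta)\le G^3=n^{18/\beta}$.\qed
\end{proof}

Taking $\beta$ constant gives the following.

\begin{corollary}
Decision trees do not have polynomial certificates. For every polynomial bound on the size of tree hypotheses, learning $\DT_n$ requires $2^{n^{\Omega(1)}}$ membership and equivalence queries, even with randomness and unlimited computation.
\end{corollary}

\subsection{What is the Cheapest Way to Learn a Tree?}

We will now let the learner choose the size of its hypotheses, and charge it for this size as well as for its queries.

\begin{theorem}\label{T_Cost}
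We have
\[
\min_{H\ge n}\ \max\{H,\ Q(n,n,H)\}=n^{\Theta(\log n/\log\log n)} .
\]
In particular, every exact learner for $\DT_n$ that uses membership and equivalence queries and writes out its hypotheses as decision trees, of any size, takes time $n^{\Omega(\log n/\log\log n)}$.
\end{theorem}

\begin{proof}
Let $\beta=(\delta/2)\log n/\log\log n$, so that $n^{\delta/\beta}=(\log n)^2$. Either $H>n^\beta$, or Theorem \ref{T_Tradeoff} gives $Q(n,n,H)\ge Q(n,n,n^\beta)\ge n^{\log n}$. This proves the lower bound. The claim about time follows, since the running time bounds both the number of queries and the size of each hypothesis.

For the upper bound, apply Theorem \ref{T_Upper} with $s=n$ and $G=(\log n)^{1/3}$. Then $H=n^{O(\log n/\log\log n)}$, $d=O(\log n/\log\log n)$ and
\[
\log(\ell!)=O\big((\log n)^{5/3}\log\log n\big).
\]
Hence $q=n^{O(\log n/\log\log n)}$, and Lemma \ref{L_Connection} gives the same bound for $Q(n,n,H)$.\qed
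\end{proof}

\section{Discussion}
Decision trees are learnable in polynomial time with depth-three hypotheses \cite{bsh95}. Our results show that with tree hypotheses of polynomial size, the learner cannot even collect the necessary information. They also limit the method of `hardness distillation' \cite{koc23}, which seeks a small set of inputs responsible for the decision tree size of a function. For the functions of Theorem \ref{T_Lower} no such set exists, even if a polynomial loss in size is allowed.

Two questions about computation remain. First, the learner behind Theorem \ref{T_Cost} takes majorities over all consistent targets, and we do not know whether its cost can be achieved as a running time. Second, our lower bounds are for exact learning. They do not settle the PAC conjecture of \cite{koc23}, since polynomially many examples suffice in that model and only computation can be the obstacle.

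\end{document}
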